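# A short proof of agnostic PAC learning with private predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dagan and Feldman (2020) proved that every class of VC dimension $d$ can be agnostically learned with excess error $\alpha$ and $\varepsilon$-differentially private prediction from $\tilde O(d^2/(\varepsilon\alpha)+d/\alpha^2)$ examples. Li, Wang and Ye (2025) reduced $d^2$ to $d$. Both proofs relabel the data and pass it to a private learner for the realizable case. We give a short direct proof that uses one run of the exponential mechanism, over the labelings of a random subsample together with the query point. It assumes only the Sauer–Shelah lemma and uniform convergence. For confidence $1-\beta$ it gives the bound $O(d\log(2/\alpha)/(\varepsilon\alpha)+(d+\log(1/\beta))/\alpha^2)$, which improves on both earlier bounds and also implies the uniform stability theorem of Dagan and Feldman. We show that this bound is optimal up to a constant factor in the worst case over classes.

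## 1 Introduction

Let $X$ be a domain and $Y=\{0,1\}$. A prediction algorithm $\mathcal A$ holds a dataset $S$ of labeled examples and answers a query $x\in X$ with a random label $\mathcal A^S(x)$. Following Dwork and Feldman [DwF18], it gives *$\varepsilon$-private prediction* if

$$\Pr[\mathcal A^S(x)=y]\le e^{\varepsilon}\Pr[\mathcal A^{S'}(x)=y]$$

for all $x$ and $y$, whenever $S'$ is obtained from $S$ by replacing one example. If instead the two probabilities always differ by at most $\gamma$, the algorithm is *$\gamma$-uniformly stable* [BE02]. We ask how many examples such an algorithm needs in order to come within $\alpha$ of the best error in a class $H$ of VC dimension $d$.

When the labels come from a function in $H$, a noisy vote among models trained on disjoint parts of the data needs $\tilde O(d/(\varepsilon\alpha))$ examples, and $\Omega(d/(\varepsilon\alpha))$ are necessary [DwF18]. For arbitrary labels, aggregation gave only $\tilde O(d/(\varepsilon\alpha^3))$. The main theorem of Dagan and Feldman [DaF20, Theorem 2] is the bound

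$$\tilde O\left(\frac{d^2}{\varepsilon\alpha}+\frac d{\alpha^2}\right).\tag{1}$$

Their algorithm builds a cover of $H$ from a subsample, selects a hypothesis from the cover, relabels the data with it, and runs the realizable learner of [DwF18] on the result. The relabeling scheme goes back to Beimel, Nissim and Stemmer [BNS15]. Privacy is proved by matching the covers of neighboring subsamples. This step uses $(\alpha/d)$-nets and group privacy, and a final random flip turns approximate privacy into pure privacy.

The closest work to ours is that of Li, Wang and Ye [LWY25], who give the simplest proof of (1) that we know. They keep the relabeling, the matching and the realizable learner, and introduce a score function for which the matching needs no net. Their bound is

$$O\left(\frac{d\log^2(1/\alpha)+\log(1/\alpha)\log(\log(1/\alpha)/\beta)}{\varepsilon\alpha}+\frac{d+\log(1/\beta)}{\alpha^2}\right),\tag{2}$$

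where $\beta$ is the failure probability. Their method is a general transformation that also applies to learners that release a whole model. Our argument concerns prediction only.

### 1.1 Our contribution

We give a direct proof of the following theorem. It contains (1) and saves a logarithmic factor in the first term of (2).

**Theorem 1.** *Let $H$ have VC dimension $d\ge1$ and let $\alpha,\beta,\varepsilon\in(0,1)$. Then $H$ has an $(\alpha,\beta)$-agnostic PAC learner with $\varepsilon$-private prediction and sample complexity*

$$O\left(\frac{d\log(2/\alpha)}{\varepsilon\alpha}+\frac{d+\log(1/\beta)}{\alpha^2}\right).$$

If two probabilities satisfy $p\le e^{\gamma}p'$, then $p-p'\le1-e^{-\gamma}\le\gamma$. The same algorithm therefore recovers the stability bound of [DaF20, Theorem 1].

**Corollary 1.** *For every $\gamma\in(0,1)$, the learner of Theorem 1 with $\varepsilon=\gamma$ is $\gamma$-uniformly stable.*

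A separate argument shows that the remaining logarithm in Theorem 1 is necessary.

**Theorem 2.** *For every $d\ge1$ there is a class of VC dimension $d$ with the following property. If $\alpha\le1/64$ and $\beta\le1/8$, then every $(\alpha,\beta)$-PAC learner for it with $\varepsilon$-private prediction needs at least $\frac{d}{64\varepsilon\alpha}\ln\frac1{32\alpha}$ examples, even in the realizable case.*

Agnostic learning requires $\Omega((d+\log(1/\beta))/\alpha^2)$ examples even without privacy [SB14, Theorem 6.8]. So for $\alpha$ and $\beta$ below an absolute constant, Theorem 1 is tight in all four parameters in the worst case over $H$.

**Overview of the techniques:** Give each hypothesis a weight that decays exponentially with its empirical error. A finite set $T\subseteq X$ partitions $H$ into cells, one for each labeling of $T$. Give each cell the weight of its *heaviest* member, and let $Z(T)$ be the total weight of the cells. To answer a query $x$, we take a random subsample $T$, *add $x$ to it*, draw a cell in proportion to its weight, and report the label that this cell assigns to $x$.

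Both guarantees come from the way $Z$ grows. One new point multiplies $Z$ by a factor between $1$ and $2$, which gives privacy after subsampling. On the other hand, $m$ points together multiply it by at most $(em/d)^d$, so a typical point barely changes it. The query is a typical point. Hence we predict almost as the ordinary exponential mechanism over the cells of $T$ would, which gives accuracy. The proof needs no realizable learner, relabeling, nets, matching, or added noise.

Several ingredients come from earlier work:

- The exponential mechanism is due to [MT07], and [DaF20] run it over the labelings of a subsample. Privacy amplification by subsampling is from [KLNRS11].
- The fact that a new point splits a cell into at most two parts also underlies the matching argument of [BNS15].
- Our cell weight is a hard-constraint version of the score of [LWY25], which minimizes over $f\in H$ the disagreement with a labeling of $T$ plus the error of $f$ on the other examples.
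- Projecting $H$ onto the sample together with the query is the idea behind the one-inclusion algorithm [HLW94].
- The proof of Lemma 5 combines a potential argument with a random stopping time, as is customary in online-to-batch conversion, with Hoeffding's averaging over permutations [Hoe63].

## 2 Preliminaries

**Notation:** We write $[n]=\{1,\dots,n\}$. Throughout, $D$ is a distribution on $X\times Y$ with marginal $D_X$ on $X$. The error of a possibly randomized classifier $f$ is $L_D(f)=\Pr[f(x)\ne y]$, where the probability is over $(x,y)\sim D$ and the coins of $f$. The fraction of a dataset $S$ that $h\in H$ mislabels is $L_S(h)$. We make the measurability assumptions usual in VC theory.

**PAC learning for randomized algorithms:** As in [DaF20], $\mathcal A$ is an *$(\alpha,\beta)$-agnostic PAC learner* for $H$ if, for every $D$, an i.i.d. sample $S$ of the prescribed size satisfies $L_D(\mathcal A^S)\le\inf_{h\in H}L_D(h)+\alpha$ with probability at least $1-\beta$. In the realizable case this is required only when some $h\in H$ has error zero.

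### 2.1 Technical preliminaries

We use two textbook facts about a class $H$ of VC dimension $d\ge 1$ (see [SB14, Lemma 6.10 and Theorem 6.8]).

**Lemma 1 (Sauer–Shelah).** *If $m\ge d$, then $H$ induces at most $(em/d)^d$ labelings on any set of at most $m$ points.*

**Lemma 2 (Uniform convergence).** *Let $\Delta_S=\sup_{h\in H}|L_S(h)-L_D(h)|$. There is a universal constant $C_0$ such that, for $\alpha,\beta\in(0,1)$ and $n\ge C_0(d+\ln(1/\beta))/\alpha^2$, a sample $S\sim D^n$ has $\Delta_S\le\alpha$ with probability at least $1-\beta$.*

## 3 Agnostic Learning with Prediction Privacy

This section proves Theorem 1.

### 3.1 The algorithm and an overview of its analysis

The algorithm has integer parameters $k\ge2$ and $m\ge d$. Set $n=km$ and $\tau=(em/d)^d$. The input consists of $2n$ examples. Let $S$ be the first $n$ of them, and let $U=(u_1,\dots,u_n)$ be the other $n$ with their labels removed. The *weight* of $h\in H$ is

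$$w(h)=e^{-mL_S(h)}.$$

For $G\subseteq H$ and a finite set $T\subseteq X$, the *$T$-cells* of $G$ are the equivalence classes of $G$ under agreement on $T$. Define

$$Z_G(T)=\sum_{c\text{ a }T\text{-cell of }G}\ \max_{h\in c}w(h),\qquad Z(T)=Z_H(T).$$

We call $\max_{h\in c}w(h)$ the weight of the cell $c$. The maximum is attained because $w$ takes finitely many values.

On a query $x$, the algorithm $\mathcal A^{S,U}$ does the following.

1. Draw $t$ uniformly from $\{0,\dots,m-1\}$, and then a uniformly random set $I\subseteq[n]$ of size $t$. Let $T=U_I:=\{u_i:i\in I\}$.
2. Draw a $(T\cup\{x\})$-cell of $H$ with probability proportional to its weight. Output the common value of its members at $x$.

Let $H_{x,y}=\{h\in H:h(x)=y\}$. The $(T\cup\{x\})$-cells of $H$ with value $y$ at $x$ are exactly the $T$-cells of $H_{x,y}$. So, given $T$, the output is $y$ with probability

$$p_T(y\mid x)=\frac{Z_{H_{x,y}}(T)}{Z(T\cup\{x\})}.\tag{3}$$

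We regard $p_T$ as a randomized classifier.

When a point $u$ is added to $T$, each cell either stays whole or splits in two. If it splits, one part keeps the old weight and the other weighs no more. Therefore, for all $G$, $T$ and $u$,

$$Z_G(T)\le Z_G(T\cup\{u\})\le2Z_G(T).\tag{4}$$

Privacy will follow from (4). For accuracy we track how much a random query increases $Z$, as measured by

$$q(T)=\mathbb E_{x\sim D_X}\left[1-\frac{Z(T)}{Z(T\cup\{x\})}\right].$$

We will show that adding the query to $T$ costs at most $q(T)$ in error, and that $q(T)$ is small on average.

### 3.2 Detailed proof

We state three lemmas, deduce the theorem from them, and then prove them.

**Lemma 3.** *The algorithm gives $\frac2{k-1}$-private prediction.*

**Lemma 4.** *For every $S$ and every set $T$ of at most $m$ points,*

$$L_D(p_T)\le\inf_{h\in H}L_D(h)+2\Delta_S+\frac{\ln\tau}m+q(T).$$

**Lemma 5.** *For every $S$, with probability at least $1-\beta/2$ over $U\sim D_X^n$,*

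$$\mathbb E_I\,q(U_I)\le\frac{\ln\tau}m+\frac{\ln(2/\beta)}n.$$

**Proof of Theorem 1.** Take $k=\lceil2/\varepsilon\rceil+1$, so that Lemma 3 gives $\varepsilon$-private prediction. Let $m$ be the least integer satisfying

$$m\ge\frac{Cd\ln(2/\alpha)}{\alpha}\qquad\text{and}\qquad km\ge\frac{C(d+\ln(2/\beta))}{\alpha^2},$$

where $C$ is a universal constant. Since $k\le4/\varepsilon$, the sample size $2km$ is within the claimed bound. For $C$ large enough we have $m\ge d$,

$$\frac{\ln\tau}m=\frac{\ln(em/d)}{m/d}\le\frac\alpha8,\qquad\frac{\ln(2/\beta)}n\le\frac\alpha4,$$

and, by Lemma 2, $\Delta_S\le\alpha/4$ with probability at least $1-\beta/2$.

Now average Lemma 4 over $T=U_I$ and apply Lemma 5, using that $U$ is independent of $S$. With probability at least $1-\beta$,

$$L_D(\mathcal A^{S,U})-\inf_{h\in H}L_D(h)\le2\Delta_S+\frac{2\ln\tau}m+\frac{\ln(2/\beta)}n\le\alpha.\qquad\square$$

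**Proof of Lemma 3.** Fix $x$ and $y$, and abbreviate $p_T(y\mid x)$ to $p_T$.

Replacing an example of $S$ leaves the cells unchanged and multiplies each weight by a factor in $[e^{-1/k},e^{1/k}]$. By (3), every $p_T$ changes by a factor of at most $e^{2/k}$, and hence so does the average over $T$.

Suppose instead that $u_j$ is replaced. By (4), adding a point to $T$ at most doubles the numerator of (3) and does not decrease the denominator. Thus $p_{T\cup\{u\}}\le2p_T$ for every $u$.

Let $\mu$ be the distribution of $I$. For every $J\subseteq[n]\setminus\{j\}$ we have $\mu(J\cup\{j\})\le\mu(J)/(k-1)$. Indeed, the left side is zero if $|J|\ge m-1$, and otherwise

$$\frac{\mu(J\cup\{j\})}{\mu(J)}=\frac{\binom n{|J|}}{\binom n{|J|+1}}=\frac{|J|+1}{n-|J|}\le\frac m{n-m}=\frac1{k-1}.$$

Consequently, the probability of outputting $y$, which is

$$\sum_{J\subseteq[n]\setminus\{j\}}\Big(\mu(J)\,p_{U_J}+\mu(J\cup\{j\})\,p_{U_J\cup\{u_j\}}\Big),$$

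lies between $R$ and $(1+\frac2{k-1})R$, where $R=\sum_{J\subseteq[n]\setminus\{j\}}\mu(J)\,p_{U_J}$. Since $R$ does not depend on $u_j$, replacing $u_j$ changes this probability by a factor of at most $e^{2/(k-1)}$. $\square$

**Proof of Lemma 4.** Choose a heaviest hypothesis from each $T$-cell of $H$, and let $\nu$ be the distribution $\nu(h)=w(h)/Z(T)$ on the chosen hypotheses. Those with $h(x)=y$ lie in distinct $T$-cells of $H_{x,y}$, so their total weight is at most $Z_{H_{x,y}}(T)$. By (3),

$$p_T(y\mid x)\ge\Pr_{h\sim\nu}[h(x)=y]\cdot\frac{Z(T)}{Z(T\cup\{x\})}.$$

Both factors lie in $[0,1]$, and $1-ab\le(1-a)+(1-b)$ for $a,b\in[0,1]$. Taking the expectation over $(x,y)\sim D$ gives

$$L_D(p_T)\le\mathbb E_{h\sim\nu}L_D(h)+q(T).\tag{5}$$

What remains is the usual estimate for the exponential mechanism. The entropy of $\nu$ is at most $\ln\tau$ by Lemma 1, and $Z(T)\ge\max_{h\in H}w(h)$. Hence

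$$m\,\mathbb E_{h\sim\nu}L_S(h)=\mathbb E_{h\sim\nu}\ln\frac1{\nu(h)}-\ln Z(T)\le\ln\tau+m\min_{h\in H}L_S(h).$$

Divide by $m$, replace $L_S$ by $L_D$ on both sides at a total cost of $2\Delta_S$, and substitute into (5). $\square$

**Proof of Lemma 5.** Since $S$ is fixed, so are the functions $Z$ and $q$. For a sequence $V=(v_1,\dots,v_m)$ of points, write $V_t=\{v_1,\dots,v_t\}$ and $Q(V)=\sum_{t=0}^{m-1}q(V_t)$.

Let $V\sim D_X^m$. By the definition of $q$,

$$\mathbb E\left[\frac1{Z(V_{t+1})}\ \Big|\ v_1,\dots,v_t\right]=\frac{1-q(V_t)}{Z(V_t)}\le\frac{e^{-q(V_t)}}{Z(V_t)}.$$

So the expectation of $\exp\big(\sum_{s<t}q(V_s)\big)/Z(V_t)$ is nonincreasing in $t$. Comparing $t=m$ with $t=0$ gives $\mathbb E[e^{Q(V)}/Z(V_m)]\le1/Z(\emptyset)$. No cell weighs more than $Z(\emptyset)=\max_{h\in H}w(h)$, so $Z(V_m)\le\tau Z(\emptyset)$ by Lemma 1. It follows that

$$\mathbb E\,e^{Q(V)}\le\tau.\tag{6}$$

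Now reorder $U$ by a uniformly random permutation $\pi$ and cut it into $k$ blocks $V^1,\dots,V^k$ of length $m$. The indices of the first $t$ entries of any block form a uniformly random $t$-subset of $[n]$. Thus, for fixed $U$, every block satisfies $\mathbb E_\pi Q(V^b)=m\,\mathbb E_I\,q(U_I)$. For fixed $\pi$, the blocks are independent, each with distribution $D_X^m$. By Jensen's inequality and (6),

$$\mathbb E_U\exp\big(n\,\mathbb E_I\,q(U_I)\big)=\mathbb E_U\exp\Big(\mathbb E_\pi\sum_{b=1}^kQ(V^b)\Big)\le\mathbb E_\pi\mathbb E_U\prod_{b=1}^ke^{Q(V^b)}\le\tau^k.$$

By Markov's inequality, $n\,\mathbb E_I\,q(U_I)\le k\ln\tau+\ln(2/\beta)$ with probability at least $1-\beta/2$. Dividing by $n=km$ proves the lemma. $\square$

This completes the proof of Theorem 1.

## 4 Proof of Theorem 2

Like the lower bound of [DwF18], the argument changes the label of one point and applies privacy to all of its copies in the sample. The extra logarithm appears because the probability of predicting $1$ at that point must rise from $O(\alpha)$ to a constant.

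Let $H$ consist of the indicators of subsets of $\mathbb N$ with at most $d$ elements. Its VC dimension is $d$. Let $\mathcal A$ be a learner as in the statement, using $n$ examples. Set $N=\lfloor d/(8\alpha)\rfloor$, so that $N\ge d/(16\alpha)\ge4d$. The marginal $D_X$ will be uniform on $[N]$.

Choose a uniformly random $d$-subset $B\subseteq[N]$ and a uniformly random $z\in B$, and put $B'=B\setminus\{z\}$. Independently, draw $n$ points from $D_X$. Let $S$ and $S'$ be these points labeled by the indicators of $B$ and $B'$, respectively. Define

$$p=\Pr_{\mathcal A}[\mathcal A^S(z)=1],\qquad p'=\Pr_{\mathcal A}[\mathcal A^{S'}(z)=1],$$

and let $K$ be the number of sample points equal to $z$. The two datasets differ in $K$ examples, so $p\le e^{\varepsilon K}p'$. We apply Markov's inequality three times.

- Given $B$ and $S$, the point $z$ is uniform in $B$. If $\mathcal A^S$ has error at most $\alpha$ on the target $B$, the conditional mean of $1-p$ is at most $\alpha N/d\le1/8$. Hence $\Pr[p<1/2]\le\beta+1/4$.
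- Given $B'$ and $S'$, the point $z$ is uniform in $[N]\setminus B'$, which has at least $N/2$ elements. If $\mathcal A^{S'}$ has error at most $\alpha$ on the target $B'$, the conditional mean of $p'$ is at most $2\alpha$. Hence $\Pr[p'>16\alpha]\le\beta+1/8$.
- Since $\mathbb EK=n/N$, we have $\Pr[K>4n/N]\le1/4$.

These probabilities sum to at most $7/8$, so some outcome avoids all three events. For that outcome, $1/2\le16\alpha\,e^{4\varepsilon n/N}$. Therefore

$$n\ge\frac N{4\varepsilon}\ln\frac1{32\alpha}\ge\frac d{64\varepsilon\alpha}\ln\frac1{32\alpha}.\qquad\square$$

## 5 Conclusions and open problems

Agnostic learning with private prediction does not need a reduction to the realizable case. Once the query is included in the subsample, one run of the exponential mechanism achieves the optimal worst-case sample complexity.

Two questions remain. First, our algorithm solves a constrained empirical risk minimization problem for each cell, and the number of cells can be exponential in $d$. It therefore does not answer the question of [DaF20] about learners whose running time is comparable to that of empirical risk minimization. Second, Theorem 2 concerns one particular class. It would be interesting to characterize the classes for which the factor $\log(1/\alpha)$ is needed.
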